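\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\nn}{_{\mathrm{NN}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Belted Neural Networks with Random Ensembles: Minimax Sufficient Dimension Reduction from Logarithmically Many Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The belted and ensembled neural network (BENN) of Tang and Li estimates a $d$-dimensional sufficient predictor from a $p$-dimensional covariate by fitting $m$ transformations of the response. Its known convergence rate is $n^{-2/(p+2)}\log n$, obtained for $d\le p-2$ with $m$ growing as a power of $n$. We show that $m=\lceil\log n\rceil$ random transformations, followed by a refit of the link on a vanishing fraction of the data, give the exact minimax rate $n^{-2/(p+2)}$. This holds for every $d<p$ and needs no smoothness in the index of the ensemble. Any fixed $m\ge d+1$ still gives a polynomial rate. We also determine the price of a fixed ensemble. If $n$ responses are reduced to $m+1$ classes and $N$ others are kept in full, where $n^{(d+2)/(p+2)}\le N\le n$ and $m>d\ge2$, the minimax risk is $n^{-2/(p+2)}(n/N)^{2d/(pm+2d)}$ up to logarithmic factors, and a refitted BENN attains it.
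\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a covariate $X\in\R^p$ by a statistic $f(X)\in\R^d$, with $d<p$, such that
\begin{equation}\label{eq:sdr}
Y\perp\!\!\!\perp X\mid f(X).
\end{equation}
See \citet{li91} for linear $f$ and \citet{lee13} for nonlinear $f$. One way to estimate $f$ is to take a family $\{g(\cdot,t):t\in I\}$ that determines the distribution of $Y$, called an \emph{ensemble}, and to regress its members on $X$ \citep{zhu06,yin11}.

The belted and ensembled neural network (BENN) of \citet{tang24} does this by least squares. It fits $g(Y,t_1),\dots,g(Y,t_m)$, for a grid $t_1,\dots,t_m$, with a network that has a layer of width $d$, the \emph{belt}. Let $\cL$ be the integrated mean squared error for $E[g(Y,t)\mid X=x]$. Under Lipschitz conditions on $f$, on the link, and on the dependence on $t$, Theorems 2 and 3 of that paper give
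\begin{equation}\label{eq:old}
\cL\lesssim n^{-2/(p+2)}\log n
\quad\text{for}\quad d\le p-2,\quad m\asymp n^{p/\{(p+2)(d+2)\}}.
\end{equation}
The ensemble is polynomially large because the grid contributes an error of order $m^{-2}$. Yet under \eqref{eq:sdr} the conditional laws of $Y$ form a family with only $d$ parameters, so far fewer transformations ought to tell them apart. In this paper we replace the grid by random linear combinations of the ensemble, and we refit the link on $N$ further observations. We obtain the following results for the same criterion $\cL$.
\begin{enumerate}
\item With $m=\lceil\log n\rceil$ and $N=o(n)$, the rate is $n^{-2/(p+2)}$, which is minimax. The result covers all $d<p$ and assumes no regularity in $t$.
\item A fixed $m\ge d+1$ is enough for consistency. For $d\ge2$ it gives the rate $n^{-2(1-d/m)/(p+2)}$, up to logarithms, for an estimator that depends on $X$ only through the belt.
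\item For fixed $m>d\ge2$ we find the minimax exponent over all procedures that reduce the first $n$ responses to $m+1$ classes. If $m\le d$, those $n$ observations do not improve the exponent at all. If the classes are not chosen at random, polynomially many are needed to reach the full rate when $N$ is polynomially smaller than $n$.
\end{enumerate}

Several recent papers bear on \eqref{eq:old}. \citet{ou24} and \citet{nagler26} remove the logarithmic factors from scalar regression with ReLU networks, the latter for all H\"older classes. Our removal of the logarithm rests on the same mechanism, and our contribution concerns the ensemble. \citet{tan26} place a belt in a generative network and obtain H\"older rates up to logarithms, and \citet{chai26} analyze generative regression under compositional assumptions. These methods fit the entire conditional law rather than a few conditional means. \citet{ren26} estimate the conditional probabilities of a prescribed family of events. To our knowledge, no earlier result shows how the rate of nonlinear SDR depends on a fixed or logarithmic number of transformations.

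Section~\ref{sec:pop} introduces the random ensemble and the network, and Section~\ref{sec:var} discusses variants and precursors. Section~\ref{sec:imp} defines the estimator. Sections~\ref{sec:rate} and~\ref{sec:lower} give the upper and lower bounds. The proofs are collected in the Appendix.

\section{Sufficient dimension reduction via random ensembles}\label{sec:pop}

\subsection{The ensemble as a Hilbert-valued response}

Let $g$ be jointly measurable, let $\mu$ be a probability measure on $I\subseteq\R$, and put $\cH=L_2(\mu)$. We write $\|\cdot\|$ for both the norm of $\cH$ and the Euclidean norm. Define
\[
\phi(y)=g(y,\cdot)\in\cH,\qquad s(x)=E[\phi(Y)\mid X=x].
\]
Under \eqref{eq:sdr} we have $s=h\circ f$ for an $\cH$-valued link $h$. The criterion of \citet{tang24} for an estimator $\hat s$ is
\[
\cL=E\int\|\hat s(x)-s(x)\|^2\,dP_X(x).
\]
Here the expectation covers the data and any randomization in the estimator.

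\subsection{Random transformations}

Let $(e_k)$ be an orthonormal basis of $\cH$, and let $\xi_1,\xi_2,\dots$ be independent $N(0,I_m/m)$ vectors, independent of the data. For $v\in\cH$ put
\[
Av=\sum_k\ip{v}{e_k}\xi_k\in\R^m,
\]
with the value $0$ if the series diverges. For each $v$ the series converges almost surely and in mean square, and $Av\sim N(0,\|v\|^2I_m/m)$. Taking limits of partial sums shows that $A$ is almost surely linear on any fixed finite set of vectors, and that $E[A\phi(Y)\mid X,A]=As(X)$ almost surely.

For a closed convex set $\cC\subset\R^m$, let $\Pi_\cC$ be the Euclidean projection onto $\cC$.

\begin{definition}
Let $\mathbb B$ be the ball in $\R^m$ with center $0$ and radius $R=1+\sqrt{2\log n/m}$. The random ensemble of size $m$ consists of the coordinates of $G(y)=\Pi_{\mathbb B}A\phi(y)$.
\end{definition}

For example, let $g(y,t)=1(y\le t)$ on $[0,1]^2$ and let $\mu$ be uniform. Then the coordinates of $\sqrt m\,A\phi(y)$ are independent Brownian motions evaluated at $1-y$.

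\subsection{The belted network}

Let $\sigma(z)=\max(z,0)$. Let $\cF\nn(p,l,r,d,B)$ be the class of fully connected networks from $\R^p$ to $\R^d$ with activation $\sigma$, $l$ hidden layers of width $r$, and all weights and biases in $[-B,B]$. Let $K$ be the largest power of two not exceeding $n^{1/(p+2)}$, and put
\[
\cU=\{0,1/K,\dots,1\}^d,\qquad J=|\cU|=(K+1)^d.
\]
Let $T$ truncate each coordinate to $[0,1]$. Our class of belted networks is
\[
\cF(\cC)=\bigl\{\Pi_\cC\circ h\nn\circ T\circ f\nn:\
f\nn\in\cF\nn(p,l_1,r_1,d,B_1),\ h\nn\in\cF\nn(d,1,J,m,n)\bigr\}.
\]
Here $l_1=\lceil c_1K^{p/2}\rceil$, and $c_1,r_1,B_1$ are the constants of Lemma~\ref{lem:enc}, which depend only on $p$ and $d$.

\section{Varieties and precursors}\label{sec:var}

\subsection{Three choices of the working response}\label{sec:choices}

The network is fitted to a working response $V$ with values in $\cC$. We consider three choices.

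The first is the \emph{random ensemble}, with $V=G(Y)$ and $\cC=\mathbb B$. This is our main proposal.

The second is \emph{random slicing}. Let $\cC$ be a regular simplex with inscribed ball $\mathbb B$. Its vertices $v_0,\dots,v_m$ have norm $mR$. Let $Q(0\mid y),\dots,Q(m\mid y)$ be the barycentric coordinates of $G(y)$. Draw a label $S$ from $Q(\cdot\mid Y)$ and put $V=v_S$, so that $E[V\mid X,Y,A]=G(Y)$. As in sliced inverse regression, the fit uses only the class of each response.

The third is the \emph{grid ensemble}. For $|g|\le1$, take $V=m^{-1/2}(g(Y,t_j))_{j\le m}$ and $\cC=m^{-1/2}[-1,1]^m$. This gives the truncated least-squares criterion of \citet{tang24}.

\subsection{Relation with random embeddings}

\citet{yin11} already sample members of an ensemble at random, in linear SDR. Random compression of a response is used by \citet{hsu09} for sparse label vectors and by \citet{elahmad24} for kernel-valued outputs.

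The geometry behind our method comes from embedding theory. A typical linear map into $\R^m$ is injective on almost all of a $d$-dimensional set once $m>d$ \citep{bgs20}. The H\"older regularity of the inverses of typical projections is studied by \citet{hunt99} and \citet{bgs23}. \citet{bora17} show that logarithmically many Gaussian measurements per latent dimension recover a point in the range of a known Lipschitz map. Our covering argument is of the same kind. In our problem the link is unknown, and the measurement error is the error of a fitted network, which depends on $A$ and is controlled only in mean square.

\section{Implementation via two least-squares problems}\label{sec:imp}

We have two independent i.i.d.\ samples from the law of $(X,Y)$, of sizes $n$ and $N\ge2$. All minimizers are global and are chosen measurably.

\subsection{Fitting the belt}

From the first sample compute
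\begin{equation}\label{eq:ls}
\hat F\in\operatorname*{argmin}_{F\in\cF(\cC)}\sum_{i=1}^n\|V_i-F(X_i)\|^2.
\end{equation}
The estimated sufficient predictor $\hat f$ is the output $T\circ f\nn$ of the belt of $\hat F$.

\subsection{Refitting the link}

The network estimates only $m$ conditional means. To estimate all of $s$, we group the values of $\hat F$ and average $\phi(Y)$ within the groups. Fix an integer $1\le b\le K$ and partition $[0,1]^p$ into $b^p$ cubes of side $1/b$.

\begin{definition}\label{def:rule}
A rule is specified by a codeword $z_u\in(n^{-2}\mathbb Z\cap[-n,n])^m$ for each $u\in\cU$ and an anchor in $\cU$ for each cube. Call $u\in\cU$ admissible for $x$ if its sup-norm distance from the anchor of the cube containing $x$ is at most $2/b$. The rule maps $x$ to the admissible $u$ that minimizes $\|\hat F(x)-z_u\|$, with ties broken in a fixed order.
\end{definition}

Each rule partitions $[0,1]^p$ into at most $J$ cells. For each rule $r$, let $\hat s_r$ be the cellwise average of $\phi(Y)$ over the first $\lfloor N/2\rfloor$ observations of the second sample, with value $0$ on empty cells. Our estimator $\hat s$ is the $\hat s_r$ with the smallest value of $\sum\|\phi(Y)-\hat s_r(X)\|^2$ over the remaining observations.

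The main case is $b=1$. Every $u$ is then admissible, so $\hat s=\hat h\circ\hat f$ for some $\hat h$, and the refit sees the covariate only through the belt. Larger values of $b$ are needed only for Theorem~\ref{thm:sharp}.

\section{Convergence rate}\label{sec:rate}

\subsection{Notation and assumptions}

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, and $a_n\asymp b_n$ if the reverse also holds. The constants $c,C>0$ and the threshold for $n$ depend only on $p$, $d$ and the constants in the assumptions. They may also depend on $m$ when $m$ is said to be fixed. Throughout, $1\le d<p$.

\begin{assumption}\label{as:bd}
$X\in[0,1]^p$, and $\|\phi(y)\|\le1$ for all $y$.
\end{assumption}

\begin{assumption}\label{as:lip}
$s=h\circ f$, where $f:[0,1]^p\to[0,1]^d$ and $h:[0,1]^d\to\cH$ satisfy $\|h(u)\|\le1$ and, for a constant $L>0$,
\[
\|f(x)-f(x')\|_\infty\le\|x-x'\|_\infty,\qquad \|h(u)-h(u')\|\le L\|u-u'\|_\infty.
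\]
\end{assumption}

The conditions of \citet{tang24} imply these after rescaling $X$, $f$, $g$ and $\mu$. Indeed, they make $h(\cdot)(t)$ uniformly Lipschitz for a dense set of $t$. By continuity in $t$, the $\cH$-valued link is then Lipschitz on the range of $f(X)$. Kirszbraun's theorem, followed by projection onto the unit ball, extends it to the cube.

\subsection{The general bound}

Put $d_*=\max(d,2)$ and
\[
\ell=1+\frac{\log n}{m},\qquad
\kappa=\frac{d_*}{m-d+d_*}=\begin{cases}d/m,&d\ge2,\\ 2/(m+1),&d=1.\end{cases}
\]

\begin{theorem}\label{thm:gen}
Suppose that
\begin{enumerate}
\item Assumptions \ref{as:bd} and \ref{as:lip} hold;
\item $d<m\le K/\log n$ and $1\le b\le K$.
\end{enumerate}
Then the estimator $\hat s$ based on the random ensemble satisfies
\begin{equation}\label{eq:gen}
\cL\lesssim \ell^{1+d/2}K^{-2}(K/b)^{2\kappa}+\frac{(b^p+mK^d)\log n}{N}.
\end{equation}
For random slicing the same bound holds with its first term multiplied by $m^2$.
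\end{theorem}

The additive error $m^{-2}$ of the grid is replaced by the factor $(K/b)^{2\kappa}$, which is bounded as soon as $m$ is of order $\log n$.

The proof has three parts. We first bound the error of \eqref{eq:ls} by a covering argument in the manner of \citet{gyorfi02}. The approximating network uses bit extraction \citep{bartlett98,yarotsky18,shen20}, with bounded weights as in \citet{ou24} and \citet{nagler26}. We then show, scale by scale, that $A$ rarely brings distant values of $h$ close together, so that some rule nearly inverts $A$. Finally, we show that the second sample selects a comparable rule.

\subsection{Optimal choice of the tuning parameters}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:bd} and \ref{as:lip} hold. Use the random ensemble with $b=1$ and $N\ge n^{(d+2)/(p+2)}\log^2n$.
\begin{enumerate}
\item If $m=\lceil\log n\rceil$, then $\cL\lesssim n^{-2/(p+2)}$.
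\item If $m\ge d+1$ is fixed, then $\cL\lesssim n^{-2(1-\kappa)/(p+2)}(\log n)^{1+d/2}$.
\end{enumerate}
\end{theorem}

Since $d<p$, we may take $N=o(n)$, so these are also rates in the total sample size. The small size of $N$ is what makes the theorem a statement about $\hat f$. A histogram in $X$ based on $n$ full observations attains $n^{-2/(p+2)}$ without reducing the dimension. Here the refit attains that rate with the sample size of a $d$-dimensional regression, up to $\log^2 n$, whereas the second sample alone would give only $N^{-2/(p+2)}$.

The first part of the proof also sharpens \eqref{eq:old} for the grid ensemble, with no refit.

\begin{corollary}\label{cor:grid}
Suppose that the conditions of Theorem 2 of \citet{tang24} hold, rescaled as above. Fit \eqref{eq:ls} to the grid ensemble with $m=K$, and extend $\sqrt m\,\hat F$ as a piecewise constant function of $t$. Then $\cL\lesssim n^{-2/(p+2)}$ if $d\le p-2$, and $\cL\lesssim n^{-2/(p+2)}\log n$ if $d=p-1$.
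\end{corollary}

\section{Lower bounds and the price of a fixed ensemble}\label{sec:lower}

In this section $Y\in[0,1]$, $g(y,t)=1(y\le t)$, and $\mu$ is uniform on $[0,1]$. Let $\cP$ be the set of laws satisfying Assumptions \ref{as:bd} and \ref{as:lip}. The laws used in our lower bounds also satisfy the conditions of \citet{tang24}: their conditional densities are at most $2$, and their links are Lipschitz uniformly in $t$.

A single real-valued transformation can be injective. A lower bound in terms of $m$ must therefore restrict what a procedure reads from the first sample. We do this through class labels, whose conditional law given $X$ is determined by $m$ conditional means.

\begin{definition}
An $(n,N,m)$-procedure chooses a Markov kernel $Q$ from $[0,1]$ to $\{0,\dots,m\}$, possibly at random but independently of the data. It estimates $s$ from $Q$, from $n$ pairs $(X_i,S_i)$ with $S_i$ drawn from $Q(\cdot\mid Y_i)$, and from $N$ further pairs $(X,Y)$. Let $\mathcal R(n,N,m)$ be the infimum of $\sup_{\cP}\cL$ over all such procedures.
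\end{definition}

Our estimator with random slicing is an $(n,N,m)$-procedure.

\begin{theorem}\label{thm:low}
\begin{enumerate}
\item Every estimator based on $n$ full observations has $\sup_\cP\cL\gtrsim n^{-2/(p+2)}$.
\item For all $n,N,m\ge1$, every $(n,N,m)$-procedure with a nonrandom $Q$ has
\[
\sup_\cP\cL\ge c\min\{m^{-2},(Nm^2)^{-2/(p+2)}\}.
\]
\end{enumerate}
\end{theorem}

Part 1 is the classical bound of \citet{stone82} in the present model, and it shows that the first rate in Theorem~\ref{thm:main} is optimal. By part 2, a nonrandom $Q$ can attain this rate only if $m\gtrsim\min\{n^{1/(p+2)},(n/N)^{1/2}\}$. Random slicing comes within a factor $\log^2n$ of it with $m=\lceil\log n\rceil$.

\begin{theorem}\label{thm:sharp}
Suppose that $m\ge d$ is fixed and $n^{(d+2)/(p+2)}\le N\le n$. Put
\[
r_{n,N,m}=n^{-2/(p+2)}(n/N)^{2d/(pm+2d)}.
\]
Then $\mathcal R(n,N,m)\gtrsim r_{n,N,m}(\log n)^{-2m-6}$. If $m>d\ge2$, random slicing with $b=\lceil K(N/n)^{m/(pm+2d)}\rceil$ satisfies
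\[
\sup_\cP\cL\lesssim r_{n,N,m}(\log n)^{1+d/2}.
\]
\end{theorem}

Since $r_{n,N,d}=N^{-2/(p+2)}$ and $\mathcal R$ is nonincreasing in $m$, the first sample does not improve the exponent when $m\le d$. No fixed $m$ reaches the full rate when $N\le n^{1-c}$.

The lower bound places the conditional laws near a sphere in $\R^{m+1}$. Whatever $Q$ is, some reflection of the sphere leaves the class probabilities unchanged. Only a discrete version of the sphere fits into a Lipschitz image of a $d$-dimensional cube. We hide the discretization by dithered rounding \citep{gray93} and moment matching \citep[as in][]{lepski99}.

Three questions are left open. For $d=1$ and fixed $m$, our upper and lower exponents differ. The lower bound uses discrete designs, so a smaller risk may be possible when $X$ has a density bounded away from zero. Finally, we do not show that $\log n$ is the slowest growth of $m$ that gives the exact rate.

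\appendix
\section{Proofs of the upper bounds}

\subsection{Least squares over belted networks}

\begin{lemma}\label{lem:or}
Let $(X_i,V_i)$, $i\le n$, be i.i.d., with $V$ in a separable Hilbert space and $\|V\|\le R_0$. Put $F_0(x)=E[V\mid X=x]$. Let $\cF$ be a class of functions bounded by $R_0$, each within uniform distance $R_0/n$ of one of $M$ fixed members of $\cF$. Then a least-squares estimator $\hat F$ over $\cF$ satisfies, for an independent $X$,
\[
E\|\hat F(X)-F_0(X)\|^2\le2\inf_{F\in\cF}E\|F(X)-F_0(X)\|^2+CR_0^2(1+\log M)/n.
\]
\end{lemma}

\begin{proof}
Let $Z_F=\|V-F(X)\|^2-\|V-F_0(X)\|^2$, with sample mean $\bar Z_F$. Then $EZ_F=E\|F(X)-F_0(X)\|^2$, $|Z_F|\le8R_0^2$ and $EZ_F^2\le16R_0^2EZ_F$. Bernstein's inequality gives $P(EZ_F-2\bar Z_F>t)\le\exp(-cnt/R_0^2)$. Moving $F$ by $R_0/n$ changes $Z_F$ by at most $4R_0^2/n$. A union bound and integration over $t$ therefore give
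\[
E\sup_{F\in\cF}(EZ_F-2\bar Z_F)\le CR_0^2(1+\log M)/n.
\]
The claim follows because $E\bar Z_{\hat F}\le\inf_FEZ_F$.
\end{proof}

\begin{lemma}\label{lem:enc}
There are $c_1,r_1,B_1$, depending only on $p$ and $d$, with the following property. For every $f$ as in Assumption~\ref{as:lip} and every $P_X$, there are $u^*:[0,1]^p\to\cU$ and $f\nn\in\cF\nn(p,l_1,r_1,d,B_1)$ such that
\[
\sup_x\|u^*(x)-f(x)\|_\infty\le2/K,\qquad P\{Tf\nn(X)\ne u^*(X)\}\le p/n.
\]
\end{lemma}

\begin{proof}
Consider a computation on a bounded number of real registers. Each step applies an affine map with bounded coefficients, or applies $\sigma$ to one register. Since $z=\sigma(z)-\sigma(-z)$, a computation with at most $l$ steps is a network of depth $l$ with bounded width and bounded weights. Multiplication by $2^a$ takes $a$ steps. The function $\vartheta(z)=\sigma(z+1)-\sigma(z)$ equals $1$ for $z\ge0$ and $0$ for $z\le-1$. It suffices to treat one coordinate $f_1$ of $f$ in $O(K^{p/2})$ steps.

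\emph{Locating $x$.} Let $\nu=2^{-\lceil\log_2n\rceil}$. By averaging, there is $\omega\in[0,1)$ such that, with probability at least $1-p\nu$, all the numbers $KX_j+\omega$ have fractional part at most $1-\nu$. For such a point $x$, start from $z=Kx_j+\omega$. For $a=\log_2K,\dots,0$ replace $z$ by $z-2^a\vartheta\{(z-2^a)/\nu\}$. This leaves the fractional part. In $O(\log^2n)$ steps we thus obtain
\[
k_j=\lfloor Kx_j+\omega\rfloor\in\{0,\dots,K\},\qquad i(k)=\sum_{j=1}^pk_j(4K)^{j-1}.
\]

\emph{Encoding $f_1$.} We have $|i(k)-i(k')|\ge\|k-k'\|_\infty$: equality holds if only the first coordinates differ, and otherwise the left side is at least $K$. Let $\lambda$ be the smallest power of two with $\lambda^2\ge(4K)^p$. Linear interpolation gives $\alpha_0,\dots,\alpha_{\lambda^2}\in[0,K]$ with $|\alpha_i-\alpha_{i-1}|\le1$ and $\alpha_{i(k)}=Kf_1(k/K)$. Define
\[
w_0=\lfloor\alpha_0\rfloor,\qquad \beta_i=1(w_{i-1}\le\alpha_i),\qquad w_i=w_{i-1}+2\beta_i-1.
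\]
By induction $|w_i-\alpha_i|\le1$. For every $x$, put $u_1^*(x)=T(w_{i(k)}/K)$. This belongs to $\{0,1/K,\dots,1\}$ and lies within $2/K$ of $f_1(x)$.

\emph{Computing $w_i$ from $i$.} Write $i=a\lambda+j$ with $0\le a,j<\lambda$, and let $\theta_a=\sum_{t=1}^\lambda\beta_{a\lambda+t}4^{-t}$. Each of the sequences $y_a=a$, $y_a=\theta_a$ and $y_a=w_{a\lambda}/\lambda$ has initial value and increments bounded by $1$. With $\lambda$ kept in a register, each is computed in $O(\lambda)$ steps from
\[
y_a=y_0+\sum_{t=1}^{\lambda-1}(y_t-y_{t-1})\vartheta(i-t\lambda).
\]
This gives $j$, $\theta=\theta_a$ and $w=w_{a\lambda}$. Now repeat the following updates $\lambda$ times:
\[
\beta\leftarrow\vartheta(12\theta-3),\quad \theta\leftarrow4\theta-\beta,\quad
e\leftarrow\vartheta(j-1),\quad w\leftarrow w+2\sigma(\beta+e-1)-e,\quad j\leftarrow j-1.
\]
They read the digits of $\theta_a$ in order and add the first $j$ increments to $w$. The result is $w_i$. The total number of steps is $O(\lambda+\log^2n)=O(K^{p/2})$.
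\end{proof}

\begin{lemma}\label{lem:ls}
Let $m\le n$, and let $V\in\cC$, where $\cC$ lies in the centered ball of radius $R_0\in[1,n/4]$. Put $F_0(x)=E[V\mid X=x]$. For every map $v:\cU\to\R^m$, the estimator \eqref{eq:ls} satisfies
\[
E\|\hat F(X)-F_0(X)\|^2\le2E\|v(u^*(X))-F_0(X)\|^2+CR_0^2(K^p+mK^d\log n)/n.
\]
\end{lemma}

\begin{proof}
The network $f\nn$ has $O(l_1)$ parameters. On $[0,1]^p$ it is $e^{Cl_1}$-Lipschitz in them, because its width and weights are bounded. The network $h\nn$ has $O(mJ)$ parameters. On $[0,1]^d$ it is $n^C$-Lipschitz in both its argument and its parameters. The maps $T$ and $\Pi_\cC$ are $1$-Lipschitz. Discretizing the parameters thus gives an $(R_0/n)$-cover of $\cF(\cC)$ with
\[
\log M\lesssim l_1(l_1+\log n)+mJ\log n\lesssim K^p+mK^d\log n.
\]

Since $F_0\in\cC$, we may replace $v$ by $\Pi_\cC v$. The linear map $\iota(u)=\sum_jKu_j(K+1)^{j-1}$ is a bijection from $\cU$ to $\{0,\dots,J-1\}$. Write $y_{\iota(u)}=v(u)$ and $y_{-1}=y_0$. The function
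\[
h\nn(u)=y_0+\sum_{i=0}^{J-2}(y_{i+1}-2y_i+y_{i-1})\,\sigma(\iota(u)-i)
\]
belongs to $\cF\nn(d,1,J,m,n)$ and equals $v$ on $\cU$. By Lemma~\ref{lem:enc}, some member of $\cF(\cC)$ therefore equals $v\circ u^*$ outside a set of probability at most $p/n$. Now apply Lemma~\ref{lem:or}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

For a unit vector $v\in\cH$ and $t>0$, the variable $m\|Av\|^2$ is $\chi^2_m$. Gaussian concentration and the Chernoff bound give
\begin{equation}\label{eq:gauss}
P(\|Av\|>1+t)\le e^{-mt^2/2},\qquad P(\|Av\|\le t)\le(\sqrt e\,t)^m.
\end{equation}
Below, $X$ is a new covariate, independent of $A$ and of both samples.

\medskip\noindent\emph{Step 1: the network.} For both working responses, $F_0(x)=E[G(Y)\mid X=x,A]$. By Jensen's inequality and \eqref{eq:gauss},
\[
E\|F_0(X)-As(X)\|^2\le E(\|A\phi(Y)\|-R)_+^2\le\frac2m e^{-m(R-1)^2/2}\le\frac2n.
\]
The map $u^*$ does not depend on $A$, so $E\|Ah(u^*(X))-As(X)\|^2\le4L^2/K^2$. Apply Lemma~\ref{lem:ls} conditionally on $A$, with $v(u)=Ah(u)$. Since $R^2\le4\ell$, $mK^d\log n\le K^p$ and $K^p/n\le K^{-2}$, we get
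\begin{equation}\label{eq:first}
E\|\hat F(X)-As(X)\|^2\lesssim\ell K^{-2}.
\end{equation}
For random slicing $R_0=mR$, which multiplies this bound by $m^2$. The rest of the proof is the same in both cases.

\medskip\noindent\emph{Step 2: a rule that nearly inverts $A$.} Let $R'=1+\sqrt{6\log n/m}$. Let $\cE$ be the event that, for all $u,u'\in\cU$,
\[
\|Ah(u)\|\le R',\qquad\|Ah(u)-Ah(u')\|\le R'\|h(u)-h(u')\|.
\]
By \eqref{eq:gauss}, $P(\cE^c)\le(J+J^2)n^{-3}\le2/n$.

Take as $z_u$ the permitted codeword nearest to $Ah(u)$. On $\cE$ it is within $1/n$ of $Ah(u)$. Let $\bar u(x)$ be a point of $\cU$ nearest to $f(x)$, and take as the anchor of each cube the value of $\bar u$ at its center. The point $\bar u(x)$ is within $1/(2b)+1/K\le2/b$ of the anchor, so it is admissible for $x$. Let $\hat u$ be the resulting rule, and put
\[
D=\|h(\hat u(X))-h(\bar u(X))\|,\qquad W=2\|\hat F(X)-Ah(\bar u(X))\|+2/n.
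\]
We always have $D\le\Delta:=4L/b$, and \eqref{eq:first} gives $EW^2\lesssim\ell K^{-2}$. By the definition of a rule and the triangle inequality,
\begin{equation}\label{eq:close}
\|Ah(\hat u(X))-Ah(\bar u(X))\|\le W\quad\text{on }\cE.
\end{equation}

Put $\tau=b/K$, $\gamma=\tau^\kappa/14$ and $\delta_j=2^{-j}\Delta$. Condition on $X$. The admissible points lie in a cube of side $4/b$. Partition it into cubes of side at most $\gamma\delta_j/(LR')$, and choose an admissible point from each part that contains one. The resulting set $\mathcal N_j$ does not depend on $A$ and has at most $(2^{j+1}R'/\gamma)^d$ points.

Suppose that $\cE$ occurs, $D>\delta_j$ and $W\le\gamma\delta_j$. Some $u\in\mathcal N_j$ has $\|h(u)-h(\hat u(X))\|\le\gamma\delta_j/R'$. By \eqref{eq:close}, this $u$ satisfies
\[
\|h(u)-h(\bar u(X))\|\ge\delta_j/2,\qquad \|Ah(u)-Ah(\bar u(X))\|\le2\gamma\delta_j.
\]
For fixed $u$ and $X$, these inequalities hold with probability at most $(4\sqrt e\,\gamma)^m\le2^{-m}\tau^{\kappa m}$, by \eqref{eq:gauss}. Hence
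\begin{equation}\label{eq:scale}
P(\cE,\ D>\delta_j,\ W\le\gamma\delta_j)\le C\ell^{d/2}2^{jd}2^{-m}\tau^{\kappa(m-d)}.
\end{equation}

Let $j_0\ge0$ be the smallest integer with $2^{-j_0}\le\tau^{1-\kappa}$. Either $D\le\delta_{j_0}$, or $\delta_j<D\le2\delta_j$ for some $1\le j\le j_0$. In the second case, $W>\gamma\delta_j$ implies $D\le2W/\gamma$. Therefore \eqref{eq:scale} gives
\[
ED^2\le\delta_{j_0}^2+\frac{4EW^2}{\gamma^2}+\frac{2\Delta^2}{n}
+C\Delta^2\ell^{d/2}2^{-m}\tau^{\kappa(m-d)}\sum_{j=1}^{j_0}2^{j(d-2)}.
\]
The sum is at most $Cj_0\tau^{-(1-\kappa)(d_*-2)}$. Moreover, $\kappa(m-d)=d_*(1-\kappa)$ and $2^{-m}j_0\lesssim\ell$. Every term is thus at most a constant times $\ell^{1+d/2}b^{-2}\tau^{2-2\kappa}$. Since $\|h(\bar u(X))-s(X)\|\le L/K$, we conclude that
\begin{equation}\label{eq:bias}
E\|h(\hat u(X))-s(X)\|^2\lesssim\ell^{1+d/2}K^{-2}(K/b)^{2\kappa}.
\end{equation}

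\medskip\noindent\emph{Step 3: the refit.} Condition on $A$ and on the first sample with its labels. Consider a cell of $\hat u$ with probability $\pi>0$. The number $N'$ of observations used for its average is binomial with parameters $\lfloor N/2\rfloor$ and $\pi$. The mean squared error of this average, as an estimate of the mean of $s$ over the cell, is at most $E\{2/(N'+1)\}\le4/(N\pi)$. The cell means of $s$ form its best cellwise constant approximation. Hence
\[
E\|\hat s_{\hat u}(X)-s(X)\|^2\le E\|h(\hat u(X))-s(X)\|^2+4J/N.
\]
The logarithm of the number of rules is at most
\[
b^p\log J+mJ\log(2n^3+1)\lesssim(b^p+mK^d)\log n.
\]
Condition also on the first half of the second sample, and apply Lemma~\ref{lem:or} to the finite class $\{\hat s_r\}$ with $R_0=1$. Taking expectations and using \eqref{eq:bias} proves \eqref{eq:gen}. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:grid}}

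In both parts of Theorem~\ref{thm:main}, the second term of \eqref{eq:gen} is $O(K^{-2})$. If $m=\lceil\log n\rceil$, then $\ell\le2$ and $K^{2\kappa}\le n^{2d_*/m}\le e^{2d_*}$. If $m$ is fixed, then $\ell\lesssim\log n$. Both claims follow from $K\asymp n^{1/(p+2)}$.

For the corollary, let $h_j$ be the link for $g(\cdot,t_j)$. These links are uniformly Lipschitz by assumption. Lemma~\ref{lem:ls}, with $v(u)=m^{-1/2}(h_j(u))_{j\le m}$ and $R_0=1$, bounds the average error over the grid by $CK^{-2}(1+K^{d+1-p}\log n)$. Lipschitz continuity in $t$ adds $O(m^{-2})=O(K^{-2})$. \qed

\section{Proofs of the results in Section \ref{sec:lower}}

The Haar function of an interval equals $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. We will define Lipschitz maps on finite sets. By McShane's theorem, applied to each coordinate and followed by truncation, they extend to the whole cube with the same sup-norm Lipschitz constant and the same coordinate bounds.

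\subsection{Proof of Theorem \ref{thm:low}}

Let $|\psi|\le1$, $\int_0^1\psi=0$ and $\Psi(t)=\int_0^t\psi$. Let $X$ be uniform on $\{0,1/M,\dots,(M-1)/M\}^p$. Given signs $\varepsilon_x$ and $0<\lambda\le1/2$, let $Y$ have conditional density $1+\lambda\varepsilon_x\psi$. Take $f_1(x)=1/2+\varepsilon_x/(2M)$, with the other coordinates zero, and
\[
h(u)(t)=t+\lambda\max[-1,\min\{1,M(2u_1-1)\}]\,\Psi(t).
\]
These laws belong to $\cP$ if $2M\lambda\|\Psi\|_\infty\le L$.

Changing one sign costs at most $8\lambda^2M^{-p}$ in Kullback--Leibler divergence per full observation. If the total divergence is at most $1$, Assouad's lemma \citep[Theorem 2.12]{tsybakov09} says that any estimator of the signs has worst-case expected fraction of errors at least an absolute constant. Estimating $\varepsilon_x$ by the candidate closer to $\hat s(x)$ then shows that $\sup_\cP\cL\ge c\lambda^2\|\Psi\|^2$.

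For part 1, take the Haar function of $[0,1]$, $M=\lceil n^{1/(p+2)}\rceil$ and $\lambda=c/M$ with $c$ small.

For part 2, let $\psi_1,\dots,\psi_{2m}$ be the Haar functions of $2m$ equal subintervals of $[0,1]$. Consider the vectors $a\in[-1,1]^{2m}$ for which $\psi=\sum a_i\psi_i$ satisfies $\int Q(j\mid y)\psi(y)\,dy=0$ for $j=1,\dots,m$. They form a nonempty polytope, and an extreme point has at least $m$ coordinates equal to $\pm1$. For this $\psi$, the law of the first sample does not depend on the signs, while $\|\Psi\|_\infty\le1/(4m)$ and $\|\Psi\|^2\ge1/(96m^2)$. Take $M=\lceil(Nm^2)^{1/(p+2)}\rceil$ and $\lambda=c\min(1,m/M)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

For the upper bound, $\kappa=d/m$. The restriction on $N$ implies that $K(N/n)^{m/(pm+2d)}\to\infty$, so $b$ is of this order. It follows that
\[
K^{-2}(K/b)^{2\kappa}\asymp b^p/N\asymp r_{n,N,m},\qquad K^d/N\lesssim K^{-2}.
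\]
Theorem~\ref{thm:gen} now gives the claim. For the lower bound we use a standard property of dithered rounding.

\begin{lemma}\label{lem:dither}
Let $q\ge1$, and let $U_0,\dots,U_q$ be independent and uniform on $[-1/2,1/2]$. For every real $w$, the variables $\operatorname{round}(w+U_1+\dots+U_q)$ and $w+U_0+\dots+U_q$ have the same moments of orders $0,\dots,q$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of the second variable. The first takes the integer value $i$ with probability $\varphi(i)$. The Fourier transform of $\varphi$ is $\{\sin(t/2)/(t/2)\}^{q+1}$ times a phase, so it vanishes to order $q+1$ at the nonzero multiples of $2\pi$. For $j\le q$, the continuous periodic function $x\mapsto\sum_i(x+i)^j\varphi(x+i)$ therefore has only a constant Fourier term. At $x=0$ this gives $\sum_ii^j\varphi(i)=\int x^j\varphi(x)\,dx$.
\end{proof}

Put $k=m+1$ and
\[
q=\lceil\log n\rceil,\quad\Lambda=q^{k+2},\quad\epsilon=n^{-1/(p+2)},\quad
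M=\lfloor(n/N)^{d/(pm+2d)}\rfloor,\quad\rho=\epsilon/\Lambda,\quad\delta=M\rho.
\]
It suffices to prove that $\mathcal R(n,N,m)\gtrsim\delta^2$. If $M<\Lambda$, then $\delta<\epsilon$, and this follows from part 1 of Theorem~\ref{thm:low} with $2n$ observations. We therefore assume $M\ge\Lambda$, so that $q\rho=o(\delta)$. Let $D=\lceil6M^{m/d}\rceil$ and $\eta=D\epsilon$. Then
\[
\delta\le\eta\lesssim\epsilon(n/N)^{1/p}\le n^{-d/\{p(p+2)\}}\to0.
\]

\medskip\noindent\emph{Step 1: the link.} Let $\chi$ be a Lipschitz map from $[0,1]^m$ onto the unit sphere of $\R^k$, for example spherical coordinates. For $a\in\{0,\dots,M-1\}^m$ put $c_a=\delta\chi(a/M)$. Every point $w$ on the sphere of radius $\delta$ is within $C\rho$ of a nearest center $c_{a(w)}$. List the $n_0=(4q+1)^k$ points of $c_a+\rho\{-2q,\dots,2q\}^k$ as $z_{a,i}$, $0\le i<n_0$.

Write $a=(a',a'')$, where $a'$ has $d$ coordinates. Let $\iota$ be an injection of $\{0,\dots,M-1\}^{m-d}$ into $\{0,\dots,\lceil M^{(m-d)/d}\rceil-1\}^d$, with $\iota=0$ if $m=d$. Define
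\[
u_{a,i}=\epsilon\{2a'+3M\iota(a'')+(i/n_0,0,\dots,0)\}\in[0,\eta]^d,\qquad\Gamma(u_{a,i})=z_{a,i}.
\]
For two distinct pairs $(a,i)$ and $(\tilde a,\tilde\imath)$, the sup-norm distances obey the following bounds.
\[
\begin{array}{l|l|l}
\text{case}&\text{distance between the }u\text{'s}&\text{distance between the }z\text{'s}\\ \hline
a=\tilde a&\ge\epsilon/n_0&\le Cq\rho\\
a''=\tilde a'',\ a'\ne\tilde a'&\ge\epsilon\|a'-\tilde a'\|_\infty&\le C\rho(\|a'-\tilde a'\|_\infty+q)\\
a''\ne\tilde a''&\ge\epsilon M&\le C\rho(M+q)
\end{array}
\]
Thus $\Gamma$ has Lipschitz constant $O(q^{k+1}/\Lambda)=o(1)$. Extend it to a map from $[0,1]^d$ to $[-2\delta,2\delta]^k$.

Let $\psi=(\psi_1,\dots,\psi_k)$ be the Haar functions of $k$ equal subintervals of $[0,1]$, with integrals $\Psi_j(t)=\int_0^t\psi_j$. For $\|z\|_\infty\le2\delta$, the function $p_z=1+\ip{z}{\psi}$ is a density with values in $[1/2,3/2]$. Let $h(u)$ be the distribution function of $p_{\Gamma(u)}$. For large $n$ this link is $L$-Lipschitz.

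\medskip\noindent\emph{Step 2: the prior.} Let $X$ be uniform on the points
\[
2\eta\beta+\epsilon j,\qquad\beta\in\{0,\dots,\lfloor1/(2\eta)\rfloor-1\}^p,\quad j\in\{0,\dots,D-1\}^p.
\]
The points with the same $\beta$ form a block. There are $B\asymp\eta^{-p}$ blocks, and each point has probability $\pi\asymp\epsilon^p$.

For each block, independently, draw $w_\beta$ uniformly from the sphere of radius $\delta$. For each design point $x$, draw independent vectors $U_{x,0},\dots,U_{x,q}$, uniform on $[-1/2,1/2]^k$. For $x$ in block $\beta$, with $a=a(w_\beta)$, put
\[
z(x)=c_a+\rho\operatorname{round}\Bigl(\frac{w_\beta-c_a}{\rho}+\sum_{j=1}^qU_{x,j}\Bigr),\qquad
\tilde z(x)=w_\beta+\rho\sum_{j=0}^qU_{x,j},
\]
where rounding is coordinatewise. Both vectors are within $Cq\rho$ of $w_\beta$. Given $w_\beta$, each has independent coordinates, so by Lemma~\ref{lem:dither} they have the same mixed moments up to total degree $q$.

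For large $n$ we have $z(x)=z_{a,i}$ for some $i$, and we set $f(x)=u_{a,i}$. Within a block, values of $f$ differ by at most $\epsilon$ and design points by at least $\epsilon$. Between blocks, the same holds with $\eta$ in place of $\epsilon$. So $f$ is $1$-Lipschitz, and the conditional densities $p_{z(x)}$ define a member of $\cP$.

This prior does not depend on $Q$. It is therefore enough to bound the Bayes risk from below for each fixed $Q$, uniformly in $Q$. We compare the actual experiment with an \emph{ideal} one, in which $\tilde z$ replaces $z$.

\medskip\noindent\emph{Step 3: the two experiments are close.} Under $p_z$, label $j$ has probability $\pi_j(1+\ip{\gamma_j}{z})$, where
\[
\pi_j=\int Q(j\mid y)\,dy,\qquad\gamma_j=\pi_j^{-1}\int Q(j\mid y)\psi(y)\,dy.
\]
Labels with $\pi_j=0$ never occur and are discarded. We have $\|\gamma_j\|\le1$ and $\sum_j\pi_j\gamma_j=0$.

Condition on all the $w_\beta$ and on the covariates of both samples. The responses at different design points are then independent in either experiment. Suppose that $n_x$ observations fall at a point $x$ of block $\beta$. Their likelihood ratio at a parameter $z$, relative to $w=w_\beta$, is
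\[
\prod_{i=1}^{n_x}(1+\ip{\zeta_i}{z-w}).
\]
Here $\zeta_i=\psi(Y_i)/p_w(Y_i)$ for a full observation, and $\zeta_i=\gamma_{S_i}/(1+\ip{\gamma_{S_i}}{w})$ for a label. Under the parameter $w$, the $\zeta_i$ are independent and centered, and $\|\zeta_i\|\le2$.

Expand the product as a sum over subsets of $\{1,\dots,n_x\}$, and take the difference of its averages over $z(x)$ and $\tilde z(x)$. Subsets of size at most $q$ contribute zero, because the moments agree. A subset of size $j$ contributes at most $2(Cq\rho)^j$ in absolute value. Each contribution is multilinear in the corresponding $\zeta_i$, so different contributions are orthogonal under $w$. The total variation distance $t_x$ between the two laws at $x$ therefore satisfies
\[
t_x^2\le\sum_{j>q}\binom{n_x}{j}(Cq\rho)^{2j}.
\]
Now $E\binom{n_x}{j}\le(2n\pi)^j/j!$ and $n\pi q^2\rho^2\lesssim q^2/\Lambda^2\to0$. Hence $Et_x^2\le2/(q+1)!$ for large $n$. There are at most $n$ design points. The joint laws of $(w_\beta)$ and the data in the two experiments are thus at total variation distance at most
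\begin{equation}\label{eq:tv}
\sum_xEt_x\le n\sqrt{2/(q+1)!}\to0.
\end{equation}

\medskip\noindent\emph{Step 4: reflection.} There are at most $m+1$ vectors $\gamma_j$, and they are linearly dependent. Some unit vector $e\in\R^{m+1}$ is therefore orthogonal to all of them. Fix a block $\beta$ and let $w_\beta'=w_\beta-2\ip{w_\beta}{e}e$. This reflection preserves the uniform law on the sphere.

In the ideal experiment, replace $w_\beta$ by $w'_\beta$, holding the other blocks and all the $U_{x,j}$ fixed. This shifts $\tilde z$ on the block by a multiple of $e$, so the law of the first sample is unchanged. The Kullback--Leibler divergence for the second sample is at most
\[
CN\delta^2/B\lesssim\Lambda^{-2}(N/n)M^{2+pm/d}\le\Lambda^{-2}.
\]
By Pinsker's inequality and averaging over the $U_{x,j}$, the two laws of the data are at total variation distance at most $1/2$ for large $n$. Every $\hat w$ satisfies $\|\hat w-w_\beta\|^2+\|\hat w-w_\beta'\|^2\ge\|w_\beta-w_\beta'\|^2/2$. So in the ideal experiment every estimator $\hat w_\beta$ has
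\[
E\|\hat w_\beta-w_\beta\|^2\ge\tfrac18E\|w_\beta-w_\beta'\|^2=\frac{\delta^2}{2k}.
\]
If $\|\hat w_\beta\|\le\delta$, the loss is at most $4\delta^2$. By \eqref{eq:tv}, the risk of such an estimator in the actual experiment is at least $\delta^2/(4k)$ for large $n$.

\medskip\noindent\emph{Step 5: return to $\cL$.} We have $s(x)(t)=t+\sum_jz_j(x)\Psi_j(t)$, and the $\Psi_j$ are orthogonal with a common norm. Given $\hat s$, let $\hat z(x)$ be the coefficients of the projection of $t\mapsto\hat s(x)(t)-t$ onto their span. Then $\|\hat s(x)-s(x)\|^2\ge c\|\hat z(x)-z(x)\|^2$.

Let $\hat w_\beta$ be the average of $\hat z$ over block $\beta$, projected onto the ball of radius $\delta$. By Jensen's inequality and $\|z(x)-w_\beta\|\le Cq\rho$,
\[
\frac{\delta^2}{4k}\le\frac1B\sum_\beta E\|\hat w_\beta-w_\beta\|^2
\le C\,E\int\|\hat s(x)-s(x)\|^2\,dP_X(x)+Cq^2\rho^2,
\]
where the expectation includes the prior. Since $q\rho=o(\delta)$, the Bayes risk is at least $c\delta^2$, uniformly in $Q$. \qed

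\end{document}
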